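\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\Unif}{\textnormal{Unif}}

\title{\textsc{Sharp coverage bounds for\\ group-weighted conformal prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Group-weighted conformal prediction (GWCP) builds prediction sets for a population whose groups appear in different proportions in the calibration and test data. If group $k$ has $n_k$ calibration points and test probability $q_k$, the existing guarantee allows a coverage loss of $\max_k q_k/n_k$, so it is dictated by the single most undersampled group. In this paper we strengthen the guarantee without changing the method. For fixed group sizes, we replace the maximum by a quantity that is never larger, and that is at most of the order of the average $\sum_k q_k^2/n_k$ when the groups' score distributions overlap. We also find the exact worst-case loss, over all levels and distributions, for every choice of positive group sizes. For groups sampled with unknown probabilities $p_k$, we show that the loss is at most $3\max_k(q_k/p_k)/(n+1)$, with no condition on the $p_k$'s. The previous bound had constant $4$ and required $\min_k p_k\geq 8\log n/n$. Our constant improves to its optimal value, $1$, as the expected group sizes grow, however slowly.
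\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal prediction turns a fitted model into a prediction set with a finite-sample coverage guarantee, provided that the calibration and test data are exchangeable \citep{vovk2005}. Exchangeability often fails in a simple way: the population consists of $K$ groups, and some of them are overrepresented in the sample. For example, a diagnostic model may be calibrated on records from many hospitals, with a few large hospitals supplying most of the records, and then deployed at all of them.

For this setting, \citet{bb2024} proposed group-weighted conformal prediction (GWCP). The method gives each of the $n_k$ calibration points in group $k$ the weight $q_k/n_k$, where $q_k$ is the group's test probability. Their main theorem states that coverage falls short of the target by at most the largest weight. If instead the $n$ calibration points are drawn at random, with group probabilities $p_k\geq 8\log n/n$, they deduce that the loss is at most $4\rho/n$, where $\rho=\max_k q_k/p_k$.

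These results leave three questions. First, \citet[Section 4.2]{bb2024} suggest that in typical problems the loss should depend on an average group size rather than on the smallest one. Is this true? Second, their worst-case example matches their bound only up to a factor of two. What is the exact worst case? Third, their condition on the $p_k$'s excludes populations with many small groups, which is where GWCP is most useful. Does the rate $\rho/n$ hold without it?

Our contribution is to answer all three. We prove a bound, valid for all distributions and at every level, in which a heavily weighted group counts only to the extent that it can be recognized from the score. We show that the exact worst-case loss is $\E[\max_i w_iU_i]$, where the $w_i$ are the calibration weights and the $U_i$ are independent uniform variables. Finally, we prove the rate $\rho/n$ for arbitrary group probabilities and identify its sharp leading constant.

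\paragraph{Outline of paper.}
Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:setting} defines the method and states the known bounds. Our results for fixed and for random group sizes are in Sections~\ref{sec:fixed} and~\ref{sec:random}. Section~\ref{sec:discussion} describes what remains open. The appendix contains the proof for random group sizes and the matching examples.

\section{Background: conformal prediction with estimated weights}\label{sec:background}

\subsection{Weighted conformal prediction}
Split conformal prediction starts from a pretrained score $s(x,y)$ and keeps the values $y$ whose score is at most a quantile of the calibration scores. \citet{tibshirani2019} showed that, under covariate shift, coverage is restored by weighting the calibration points with the likelihood ratio. If the ratio is estimated on separate data, the loss of coverage is bounded by its $L_1$ estimation error \citep{lei2021}. For $K$ equally likely groups, this error has order $\sqrt{K/n}$.

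\subsection{Weights that depend on a group}
The closest work to ours is \citet{bb2024}, who obtained the much smaller bounds quoted above by estimating the group proportions on the calibration set itself. \citet{bdb2026} carried the argument over to groups defined by the label. Their error term is again the largest weight, and they subtract it from the miscoverage level to guarantee macro-coverage. Our proofs use only the score and the group of each point, so they also apply to label-defined groups.

\paragraph{Other approaches.}
\citet{gibbs2025} guarantee coverage within each group, using thresholds that depend on the test point. \citet{shihab2026} take a union of weighted conformal sets over a confidence region for the group proportions. Both change the prediction set. \citet{pournaderi2026} studies known and estimated weights, and relates the $n^{-1/2}$ fluctuations of training-conditional coverage to the $\chi^2$ divergence of the shift. We study marginal coverage, whose error is of smaller order.

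\paragraph{Ideas used in the proofs.}
Lemma~\ref{lem:pivot} uses the device of \citet{bb2024} of swapping a calibration point with a fresh draw from its group, but evaluates the effect of the swap exactly. The bound by $\Gamma$ in Theorem~\ref{thm:fixed} is an analogue, for stratified samples, of the inequality of \citet{lorden1970} for the overshoot of a random walk. The proof of Theorem~\ref{thm:random} uses a binomial version of the add-one-point identity from Poisson approximation \citep{chen1975}.

\section{Problem setting: two sampling models}\label{sec:setting}

Write $X=(X^0,X^1)$, where $X^0\in[K]$ is the group. Given $X^0=k$, the pair $(X^1,Y)$ has an arbitrary distribution $\Pi_k$, shared by the calibration and test data. The test point $(X_{n+1},Y_{n+1})$ is independent of the calibration data and belongs to group $k$ with known probability $q_k$. We consider two models for the $n$ calibration points.
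\begin{itemize}
\item \emph{Fixed group sizes:} the points are independent, and a prescribed number $n_k\geq0$ of them come from group $k$.
\item \emph{Covariate shift:} the points are i.i.d., and each comes from group $k$ with unknown probability $p_k$. The counts $n_k$ are then multinomial.
\end{itemize}
Fix a real-valued score function $s$ and put $S_i=s(X_i,Y_i)$. Let $F_k$ be the distribution of the score in group $k$, and let $F=\sum_kq_kF_k$ be that of the test score. We use the same symbols for the distribution functions.

\subsection{The GWCP prediction set}
Let $\omega_k=q_k/n_k$ if $n_k>0$, and $\omega_k=0$ otherwise. Calibration point $i$ belongs to group $k(i)=X_i^0$ and has weight $w_i=\omega_{k(i)}$. For $\alpha\in[0,1)$, write $\tau=1-\alpha$ and define
\[
H(t)=\sum_{i=1}^n w_i\one{S_i\leq t},\qquad
\widehat q=\inf\{t:H(t)\geq\tau\},\qquad
\widehat C_n(x)=\{y:s(x,y)\leq\widehat q\,\},
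\]
where $\inf\emptyset=+\infty$. This is the GWCP set of \citet{bb2024}. Its loss of coverage is
\begin{equation}\label{eq:loss}
L(\alpha)=1-\alpha-\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}
=\tau-\PP\Big\{\sum_{i=1}^n w_i\one{S_i<S_{n+1}}<\tau\Big\}.
\end{equation}

\paragraph{Removing ties.}
To bound $L$ from above, it suffices to treat continuous $F_k$'s. Indeed, let $\bar F=K^{-1}\sum_kF_k$, and replace each $S_i$, $i\leq n+1$, with
\[
Z_i=(1-\xi_i)\bar F(S_i-)+\xi_i\bar F(S_i),
\]
where the $\xi_i$ are independent $\Unif[0,1]$ variables. This transform sends $\bar F$ to the uniform distribution \citep{ruschendorf2009}, so it sends each $F_k\leq K\bar F$ to a continuous distribution. Almost surely, $S_i<S_{n+1}$ implies $Z_i<Z_{n+1}$. By~\eqref{eq:loss}, the replacement can only increase $L(\alpha)$. This randomization is used only in the proofs.

\subsection{Prior results}
Let $\rho=\max_{k:q_k>0}q_k/p_k$. Theorems 4.1 and 5.1 of \citet{bb2024} state that
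\begin{align}
L(\alpha)&\leq\max_k\omega_k&&\text{for fixed group sizes},\label{eq:old1}\\
L(\alpha)&\leq\E\big[\max_k\omega_k\big]&&\text{under covariate shift},\label{eq:old2}\\
L(\alpha)&\leq4\rho/n&&\text{under covariate shift, if }\min_kp_k\geq8\log n/n.\label{eq:old3}
\end{align}
To our knowledge, these are the best bounds available for GWCP.

\section{Coverage with fixed group sizes}\label{sec:fixed}

We will replace the largest weight in~\eqref{eq:old1} by three quantities. The first depends only on the $q_k$'s and $n_k$'s. With $U_1,\dots,U_n$ i.i.d.\ $\Unif[0,1]$, let
\[
\Delta=\E\Big[\max_{i\in[n]}w_iU_i\Big]
=\int_0^\infty\Big(1-\prod_{k:\omega_k>0}\min\{1,y/\omega_k\}^{n_k}\Big)\dd y.
\]
The second measures how much of any part of the score range is taken up by heavily weighted groups:
\[
\Gamma=\int_0^\infty\min\{1,2\pi(y)\}\dd y,
\qquad\text{where}\quad
\pi(y)=\operatorname*{ess\,sup}\ \PP\big\{\omega_{X^0_{n+1}}>y\ \big|\ S_{n+1}\big\}.
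\]
The third is the average weight,
\[
V=\sum_kq_k\omega_k=\sum_{k:n_k>0}\frac{q_k^2}{n_k}=\sum_{i=1}^nw_i^2.
\]
When all groups are observed, $1/V$ is the effective sample size of \citet{kish1965}.

\subsection{Theoretical guarantee}

\begin{theorem}[Fixed group sizes]\label{thm:fixed}
In the model with fixed group sizes, for any distributions $\Pi_k$, any score function, and any $\alpha\in[0,1)$,
\[
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha-\min\{\Delta,\Gamma\}.
\]
Moreover, $\int_0^1L(\alpha)_+\dd\alpha\leq V/6$.
\end{theorem}

Each of $\Delta$ and $\Gamma$ recovers~\eqref{eq:old1}, since $\Delta\leq\frac{n}{n+1}\max_k\omega_k$, and $\pi(y)=0$ for $y\geq\max_k\omega_k$. They improve it in different ways.

The gain from $\Delta$ is at most a factor of two, and it is the best possible: Proposition~\ref{prop:Delta} shows that $\Delta$ \emph{equals} the supremum of $L$ over levels and distributions, whenever the $q_k$'s and $n_k$'s are positive. Since $\Delta$ is computable, running GWCP at level $\alpha-\Delta$ (and returning all of $\mathcal Y$ if this is negative) gives coverage at least $1-\alpha$. This correction is strictly smaller than that of \citet{bdb2026}.

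The gain from $\Gamma$ can be arbitrarily large.

\begin{corollary}\label{cor:overlap}
Suppose in addition that $F_k(B)\leq MF(B)$ for all $k$ and all Borel sets $B$. Then for every $\alpha\in[0,1)$,
\[
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha-2M\sum_{k:n_k>0}\frac{q_k^2}{n_k}.
\]
\end{corollary}
\begin{proof}
By Bayes' rule, $\PP\{X^0_{n+1}=k\mid S_{n+1}\}\leq Mq_k$. Thus $\pi(y)\leq M\sum_kq_k\one{\omega_k>y}$, and integrating gives $\Gamma\leq2MV$.
\end{proof}

If $q_k\equiv1/K$ and all groups are observed, then $V=1/(K\bar n)$, where $\bar n$ is the harmonic mean of the group sizes. The earlier bound is $1/(K\min_kn_k)$. An average group size therefore controls the loss at every level when the scores overlap. By the last claim of the theorem, it also controls the loss on average over levels, with no assumption at all.

The proof starts from an exact formula for the loss. For distinct scores, assign to point $i$ its \emph{level interval}
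\[
J_i=\big(H(S_i)-w_i,\ H(S_i)\big].
\]
These intervals partition $(0,\sum_iw_i]$, and $\widehat q=S_i$ exactly when $\tau\in J_i$. Also put $O_i=H(S_i)-\tau$.

\begin{lemma}\label{lem:pivot}
Suppose that the group sizes are fixed and the $F_k$'s are continuous. Let $U_i=F_{k(i)}(S_i)$, so that the $U_i$ are i.i.d.\ uniform. Then
\begin{equation}\label{eq:pivot}
L(\alpha)\leq\E\Big[\sum_{i=1}^n\one{\tau\in J_i}\,(w_iU_i-O_i)\Big],
\end{equation}
with equality if every $n_k$ is positive.
\end{lemma}
\begin{proof}
If $\sum_iw_i<\tau$, then coverage is $1$ and the right-hand side is $0$. Otherwise, let $I$ be the index with $\tau\in J_I$. Let $S_i'\sim F_{k(i)}$ be independent of the data. Since $\sum_iw_iF_{k(i)}=\sum_{k:n_k>0}q_kF_k$, coverage is at least $\sum_iw_i\PP\{H(S_i')<\tau\}$, with equality if no group is empty. Exchanging $S_i$ and $S_i'$ gives
\begin{align*}
\PP\{H(S_i')<\tau\}
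&=\PP\big\{H(S_i)-w_i\one{S_i'>S_i}<\tau\big\}\\
&=\PP\{H(S_i)<\tau\}+\E\big[\one{\tau\in J_i}(1-U_i)\big].
\end{align*}
The points with $H(S_i)<\tau$ are those with $S_i<S_I$, and their total weight is $H(S_I)-w_I$. Hence
\[
\sum_iw_i\PP\{H(S_i')<\tau\}=\E\big[H(S_I)-w_IU_I\big]=\tau-\E[w_IU_I-O_I].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Removing ties leaves $\Delta$ and $V$ unchanged. It does not increase $\pi$, because a conditional group probability given $Z_{n+1}$ is an average of conditional group probabilities given $S_{n+1}$. We therefore assume that the $F_k$'s are continuous.

\medskip\noindent\emph{Step 1: the bounds by $\Delta$ and $V$.}
At most one indicator in~\eqref{eq:pivot} is nonzero, and $O_i\geq0$ for that index. Thus $L(\alpha)\leq\Delta$. As $\tau$ ranges over $J_i$, the value $O_i$ ranges over $[0,w_i)$. Therefore
\[
\int_0^1L(\alpha)_+\dd\alpha\leq\sum_i\E\int_0^{w_i}(w_iU_i-o)_+\dd o=\sum_i\frac{w_i^2\,\E[U_i^2]}{2}=\frac V6.
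\]

\medskip\noindent\emph{Step 2: reductions for the bound by $\Gamma$.}
Discard the groups with $q_k=0$. We may also assume that no group is empty. To see this, give each empty group $N$ fictitious calibration points. This increases $H$, and so can only increase $L$. It leaves $\pi(y)$ unchanged for $y\geq1/N$, so it increases $\Gamma$ by at most $1/N$. We can then let $N\to\infty$.

All weights are now positive, and $\pi$ is the survival function of a positive random variable $W$ with finitely many values. Let $c=\min\{y:\pi(y)\leq1/2\}>0$, so that
\[
\Gamma=c+2\int_c^\infty\pi(m)\dd m.
\]

\medskip\noindent\emph{Step 3: a potential function.}
For $m>0$, put $h(m)=\E[\min\{1,m/W\}]$. This function is continuous, piecewise linear and nondecreasing, and it equals $1$ for large $m$. Away from the atoms of $W$, we have $mh'(m)=h(m)-1+\pi(m)$. For $m\geq c$, we also have $\pi(m)(1-h(m)^2)\leq1-h(m)$, since $\pi(m)\leq1/2$. Together these give
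\begin{equation}\label{eq:h}
\frac{mh'(m)}{h(m)^2}\leq\pi(m)\qquad\text{for almost every }m\geq c.
\end{equation}
Define
\[
\sigma(x)=\frac{1}{h\big(\max\{c,(x+c)/2\}\big)},\qquad
\psi(g)=\one{g\geq0}\int_{-c}^g\sigma(x)\dd x.
\]
Then $\sigma\geq1$ is nonincreasing and $\psi$ is nondecreasing. We need two properties of $\psi$. First, integration by parts and~\eqref{eq:h} give
\begin{align}
\psi(\alpha)-\alpha&\leq c+\int_{-c}^\infty(\sigma(x)-1)\dd x
=c+2c\Big(\frac1{h(c)}-1\Big)+2\int_c^\infty\Big(\frac1{h(m)}-1\Big)\dd m\notag\\
&=c+2\int_c^\infty\frac{mh'(m)}{h(m)^2}\dd m\leq\Gamma.\label{eq:psi1}
\end{align}
Second, for $g\geq0$, $w>0$ and $m=g+c$,
\begin{equation}\label{eq:psi2}
\min\big\{\psi(g+w)-\psi(g),\ \psi(g)-\psi(g-w)\big\}\geq\frac{\min\{w,m\}}{h(m)}.
\end{equation}
Indeed, $\sigma\geq\sigma(g+m)=1/h(m)$ on $[-c,g+m]$. This proves the bound for the first increment, and for the second when $w\leq g$. When $w>g$, the second increment is $\psi(g)\geq m/h(m)$.

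\medskip\noindent\emph{Step 4: summing the increments.}
Let $H_{-i}$ be $H$ with its $i$th term removed, and define
\[
D_i(t)=\frac{\psi(H_{-i}(t)+w_i-\tau)-\psi(H_{-i}(t)-\tau)}{w_i}\geq0,
\qquad
a_i(t)=w_i\frac{\mathsf dF_{k(i)}}{\mathsf dF}(t).
\]
Since the level intervals partition $(0,1]$, the sum $\sum_iw_iD_i(S_i)$ telescopes to $\psi(\alpha)-\psi(-\tau)=\psi(\alpha)$. The function $D_i$ is independent of $S_i$, so taking expectations gives
\begin{equation}\label{eq:telescope}
\psi(\alpha)=\int\E\Big[\sum_ia_i(t)D_i(t)\Big]\dd F(t).
\end{equation}
For $F$-almost every $t$, the $a_i(t)$ sum to one, and for all $y$,
\[
\sum_{i:w_i>y}a_i(t)=\PP\big\{\omega_{X^0_{n+1}}>y\ \big|\ S_{n+1}=t\big\}\leq\PP\{W>y\}.
\]
Since $w\mapsto\min\{1,m/w\}$ is nonincreasing, it follows that $\sum_ia_i(t)\min\{1,m/w_i\}\geq h(m)$ for every $m>0$.

Now suppose that $g=H(t)-\tau\geq0$. Each $H_{-i}(t)-\tau$ equals either $g$ or $g-w_i$. By~\eqref{eq:psi2}, with $m=g+c$,
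\[
\sum_ia_i(t)D_i(t)\geq\frac1{h(m)}\sum_ia_i(t)\min\{1,m/w_i\}\geq1.
\]
Combining this with~\eqref{eq:telescope} and~\eqref{eq:psi1},
\[
\PP\{Y_{n+1}\notin\widehat C_n(X_{n+1})\}=\int\PP\{H(t)\geq\tau\}\dd F(t)\leq\psi(\alpha)\leq\alpha+\Gamma.\qedhere
\]
\end{proof}

\subsection{An example with one small group}
Consider the \texttt{OneSmall} group sizes of \citet{bb2024}, with $K=50$ and $q_k\equiv1/K$: one group has a single calibration point, and the others have $100$ each. The bounds evaluate as follows, rounded upward.
\begin{center}
\begin{tabular}{lll}
\hline
Bound & Applies to & Value\\
\hline
$\max_k\omega_k$ (prior work) & every $\alpha$, all distributions & $0.0200$\\
$\Delta$ & every $\alpha$, all distributions & $0.0101$\\
$2MV$ & every $\alpha$, overlap constant $M$ & $0.0012\,M$\\
$V/6$ & average over $\alpha$, all distributions & $0.0001$\\
\hline
\end{tabular}
\end{center}
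If the large groups grow without bound, the earlier bound stays at $1/K$, while that of Corollary~\ref{cor:overlap} tends to $2M/K^2$.

\section{Coverage under covariate shift}\label{sec:random}

When there are many groups of random size, some of them will be undersampled by chance. Averaging a worst-case bound over the counts, as in~\eqref{eq:old2}, pays for the most undersampled group in every draw. However, the score distributions are fixed before the counts are drawn, so this group should rarely be the one that sets the threshold. The next theorem makes this precise.

\subsection{Theoretical guarantee}

\begin{theorem}[Group-wise covariate shift]\label{thm:random}
In the covariate shift model, for any probabilities $p_k,q_k$, any distributions $\Pi_k$, any score function, and any $\alpha\in[0,1)$,
\begin{equation}\label{eq:three}
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha-3\max_k\frac{q_k}{\max\{1,(n+1)p_k\}}\geq1-\alpha-\frac{3\rho}{n+1}.
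\end{equation}
If $\lambda=(n+1)\min_{k:q_k>0}p_k$ is at least $200$, then also
\begin{equation}\label{eq:one}
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha-\Big(1+6\sqrt{\frac{\log\lambda}{\lambda}}\,\Big)\frac{\rho}{n+1}.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:proof}. The idea is to add points to the group that sets the threshold. If the group was undersampled, the enlarged sample is much more likely than the original one. The relevant level interval moves only a short distance, and only so many disjoint intervals fit near $\tau$. This packing argument avoids a union bound over groups.

Theorem~\ref{thm:fixed} also allows $\rho$ to be replaced by an average likelihood ratio.

\begin{corollary}\label{cor:chi}
In the covariate shift model, $L(\alpha)\leq\E[\min\{\Delta,\Gamma\}]$. Writing $\bar\rho=\sum_{k:p_k>0}q_k^2/p_k$, we have
\[
\int_0^1L(\alpha)_+\dd\alpha\leq\frac{\bar\rho}{3(n+1)}.
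\]
Under the overlap condition of Corollary~\ref{cor:overlap}, $L(\alpha)\leq4M\bar\rho/(n+1)$ for every $\alpha$.
\end{corollary}
\begin{proof}
Condition on the group labels and apply Theorem~\ref{thm:fixed} and Corollary~\ref{cor:overlap}. For $N\sim\textnormal{Binomial}(n,p)$ with $p>0$,
\begin{equation}\label{eq:binom}
\E\Big[\frac1{N+1}\Big]=\frac{1-(1-p)^{n+1}}{(n+1)p}.
\end{equation}
Since $\omega_k\leq2q_k/(n_k+1)$, this gives $\E[V]\leq2\bar\rho/(n+1)$.
\end{proof}

\subsection{Comparison to the earlier bounds}
The bound~\eqref{eq:three} is smaller than~\eqref{eq:old3} and holds without its hypothesis. Under that hypothesis, \eqref{eq:one} and Proposition~\ref{prop:random} together determine the worst case:
\[
\sup_{\alpha,\Pi_1,\dots,\Pi_K}L(\alpha)=(1+o(1))\,\frac{\rho}{n+1}\qquad\text{as }n\to\infty,
\]
uniformly over $K$, $(p_k)$ and $(q_k)$, for a real response with score $s(x,y)=y$.

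The theorem also improves on the \emph{order} of~\eqref{eq:old2}, so it cannot be obtained by estimating that expectation more carefully. Take $p_k=q_k\equiv1/K$ and $n=\lfloor\frac12K\log K\rfloor$. The number $N_1$ of groups with exactly one point satisfies $\E[N_1]=n(1-1/K)^{n-1}\to\infty$ and $\E[N_1(N_1-1)]\sim(\E[N_1])^2$. By Chebyshev's inequality, $N_1\geq1$ with probability tending to one. Hence
\[
\E\big[\max_k\omega_k\big]\sim\frac1K\sim\frac{\log n}{2n},
\]
whereas~\eqref{eq:one} gives a loss of at most $(1+o(1))/n$.

\section{Discussion}\label{sec:discussion}
We have shown that small groups harm the coverage of GWCP less than the earlier bounds indicate. A group that is small by design matters only to the extent that it dominates some part of the score range. Groups that are small by chance cost at most a constant factor, and this factor tends to one as the expected group sizes grow.

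Some questions remain open. We do not know whether the constant $3$ in~\eqref{eq:three} can be replaced by $1$ for all sample sizes and group probabilities. For fixed group sizes, we have found the exact worst case over all levels, but the exact worst case at a given level only in the equal-weight case of Proposition~\ref{prop:Delta}(iii). Finally, $\Gamma$ depends on the unknown score distributions. It would be useful to have a data-driven correction of comparable size that does not need the group of the test point.

\begin{thebibliography}{99}

\bibitem[Bhattacharyya and Barber(2024)]{bb2024}
A.~Bhattacharyya and R.~F. Barber. Group-weighted conformal prediction. arXiv:2401.17452, 2024.

\bibitem[Bhattacharyya et~al.(2026)]{bdb2026}
A.~Bhattacharyya, T.~Ding, and R.~F. Barber. Conformal prediction with macro-coverage guarantees. arXiv:2606.28598, 2026.

\bibitem[Chen(1975)]{chen1975}
L.~H.~Y. Chen. Poisson approximation for dependent trials. \emph{Annals of Probability}, 3(3):534--545, 1975.

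\bibitem[Gibbs et~al.(2025)]{gibbs2025}
I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series B}, 2025. arXiv:2305.12616.

\bibitem[Kish(1965)]{kish1965}
L.~Kish. \emph{Survey Sampling}. Wiley, 1965.

\bibitem[Lei and Cand\`es(2021)]{lei2021}
L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B}, 83(5):911--938, 2021.

\bibitem[Lorden(1970)]{lorden1970}
G.~Lorden. On excess over the boundary. \emph{Annals of Mathematical Statistics}, 41(2):520--527, 1970.

\bibitem[Pournaderi(2026)]{pournaderi2026}
M.~Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.

\bibitem[R\"uschendorf(2009)]{ruschendorf2009}
L.~R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139(11):3921--3927, 2009.

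\bibitem[Shihab and Afrin(2026)]{shihab2026}
I.~F. Shihab and F.~Afrin. CS-WCP: Robust conformal sets for LLM-judge traffic shifts with uncertain group proportions. arXiv:2609.27955, 2026.

\bibitem[Tibshirani et~al.(2019)]{tibshirani2019}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}

\appendix

\section{Remaining proofs and examples}

\subsection{Proof for random group sizes}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
As before, assume that the $F_k$'s are continuous. Write
\[
\lambda_k=(n+1)p_k,\qquad\delta=\max_k\frac{q_k}{\max\{1,\lambda_k\}}.
\]
A subscript on $\PP$ or $\E$ denotes the calibration sample size. Weights and level intervals are always computed from the sample in question.

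\medskip\noindent\emph{Step 1: splitting the loss.}
Fix $b\geq c\geq\delta$. If $\tau\in J_i$, then $O_i\geq0$, and so
\[
w_iU_i-O_i\leq U_i(w_i-O_i)\leq\min\big\{w_i,\ c+U_i(w_i-O_i-c)_+\big\}.
\]
Apply Lemma~\ref{lem:pivot} conditionally on the group labels. Since $\tau$ lies in at most one $J_i$, we obtain $L(\alpha)\leq c+R_1+R_2$, where
\begin{align*}
R_1&=\E_n\Big[\sum_i\one{c<w_i\leq b}\,\one{O_i\geq0}\,U_i(w_i-O_i-c)_+\Big],\\
R_2&=\E_n\Big[\sum_i\one{w_i>b}\,\one{\tau\in J_i}\,w_i\Big].
\end{align*}
Only groups with $q_k>\delta$ contribute to these sums. For such groups, the definition of $\delta$ forces
\begin{equation}\label{eq:lambda}
\lambda_k\geq q_k/\delta.
\end{equation}

\medskip\noindent\emph{Step 2: enlarging a group.}
For such a group $k$, for $j\in[n]$, and for an integer $r\geq1$, the binomial formula gives
\begin{equation}\label{eq:enlarge}
\PP_n\{n_k=j\}=\gamma_{k,j,r}\,\PP_{n+r}\{n_k=j+r\},
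\qquad\gamma_{k,j,r}=\prod_{l=1}^r\frac{j+l}{(n+l)p_k}.
\end{equation}
On both events there are $n-j$ points outside group $k$, with the same conditional distribution. Up to the ordering of the points, we can therefore generate the second conditional sample by adding $r$ independent draws from $F_k$ to the first. The weights outside group $k$ do not change.

In the next two steps we split $R_1$ and $R_2$ according to the group $k$ of the point and its size $j$. By symmetry, it suffices to follow one tagged point of that group. Let $S$ be its score, and let $G$ be the total weight of the points outside group $k$ with scores below $S$.

\medskip\noindent\emph{Step 3: moderate weights.}
We claim that
\begin{equation}\label{eq:R1}
R_1\leq\delta\big(1+0.29\log(2b/c)\big).
\end{equation}
Fix $(k,j)$ with $w=q_k/j\in(c,b]$, and add one draw $S'$ to group $k$. The factor $U_i$ in $R_1$ can be replaced by $\one{S'<S}$ without changing the expectation. Let $a\in\{0,\dots,j\}$ be the number of scores below $S$ in the enlarged group. If $S'<S$, then the value of $O_i$ for the tagged point in the original sample is
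\[
\widetilde O=G+aw-\tau.
\]
Given $S$, $G$, and the unordered set of the other $j$ scores in the enlarged group, the event $S'<S$ has probability $\theta=a/j$. Define
\[
z=\theta\,\one{\widetilde O\geq0}\Big(1-\frac{\widetilde O+c}{w}\Big)_+.
\]
This depends only on the enlarged sample and the tagged point; write $z_i$ for its value when point $i$ is tagged. By~\eqref{eq:enlarge}, the contribution of $(k,j)$ to $R_1$ is
\[
\PP_n\{n_k=j\}\cdot jw\cdot\E_{n+1}[z\mid n_k=j+1]
=\frac{q_k}{\lambda_k}\,\E_{n+1}\Big[\one{n_k=j+1}\sum_{i:k(i)=k}z_i\Big].
\]
Set $z_i=0$ for points not covered by any such pair $(k,j)$. By~\eqref{eq:lambda}, $R_1\leq\delta\,\E_{n+1}[\sum_iz_i]$.

We now bound $\sum_iz_i$ for every sample of size $n+1$. In the enlarged sample, the tagged point has level interval $(x,x+v]$, where $v=q_k/(j+1)$ and $x=G+av$. Note that
\[
v<w\leq2v,\qquad\widetilde O=x+\theta v-\tau.
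\]
If $x<\tau$ and $z>0$, then $\tau\in(x,x+v]$. There is at most one such point, and it has $z\leq1$. If $x\geq\tau$, put $u=x-\tau+c\geq c$. Then
\[
z\leq\theta\Big(1-\frac{u}{2v}-\frac\theta2\Big)_+\leq\frac12\Big(1-\frac u{2v}\Big)_+^2.
\]
For $y>0$ we have $(1-y/2)_+^2(2y+1)\leq125/108$, with the maximum at $y=1/3$. We also have $2/(2y+1)\leq\int_y^{y+1}\mathsf dt/t$ by convexity. Taking $y=u/v$ gives
\[
z\leq\frac{125}{432}\log\Big(1+\frac vu\Big)\leq0.29\int_u^{u+v}\frac{\mathsf dt}{t}.
\]
If $z>0$, then $u<w\leq b$ and $v<b$, so $(u,u+v]\subseteq(c,2b]$. These intervals are the level intervals shifted by $c-\tau$, so they are disjoint. Summing proves~\eqref{eq:R1}.

\medskip\noindent\emph{Step 4: large weights.}
Fix an integer $r\geq2$, and let $\gamma>0$ satisfy $\gamma_{k,j,r}\leq\gamma$ whenever $q_k/j>b$. We claim that
\begin{equation}\label{eq:R2}
R_2\leq\frac{2r(r+1)}{r-1}\,\gamma^{1-1/r}\,\delta.
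\end{equation}
Fix $(k,j)$ with $q_k/j>b$. Suppose that the level interval of the tagged point contains $\tau$. If $a\in\{0,\dots,j-1\}$ scores in its group lie below $S$, this means
\[
G+q_k\frac aj<\tau\leq G+q_k\frac{a+1}{j}.
\]
After $r$ draws are added, its level interval has length $v=q_k/(j+r)$ and is contained in $[G+av,\,G+(a+r+1)v]$. We have
\[
\frac{a+1}{j}-\frac{a}{j+r}\leq\frac{r+1}{j+r},
\qquad
\frac{a+r+1}{j+r}-\frac aj\leq\frac{r+1}{j+r}.
\]
Thus every $y$ in the new interval satisfies $|y-\tau|\leq(r+1)v$. Call a point of the enlarged sample \emph{close} if its level interval has this property. Since $q_k=(j+r)v$, identity~\eqref{eq:enlarge} gives
\[
R_2\leq\E_{n+r}\Big[\sum_{(k,j):\,q_k/j>b}\one{n_k=j+r}\sum_{i:k(i)=k}\gamma_{k,j,r}\,|J_i|\,\one{i\text{ is close}}\Big].
\]
For a close point in this sum and $y\in J_i$, \eqref{eq:lambda} implies
\[
\gamma_{k,j,r}\leq\Big(\frac{j+r}{\lambda_k}\Big)^r\leq\Big(\frac\delta v\Big)^r\leq\Big(\frac{(r+1)\delta}{|y-\tau|}\Big)^r.
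\]
Each point occurs at most once in the sum, and the $J_i$ are disjoint. Hence
\[
R_2\leq\int_{\mathbb R}\min\Big\{\gamma,\Big(\frac{(r+1)\delta}{|y-\tau|}\Big)^r\Big\}\dd y,
\]
which equals the right-hand side of~\eqref{eq:R2}.

\medskip\noindent\emph{Step 5: choosing the parameters.}
For~\eqref{eq:three}, take $c=\delta$, $b=12\delta$ and $r=10$. If $q_k/j>b$, then $j/\lambda_k\leq1/12$ by~\eqref{eq:lambda}. Using $j+l\leq j(l+1)$,
\[
\gamma_{k,j,10}\leq\frac{11!}{12^{10}}<2^{-10}.
\]
We may therefore take $\gamma=2^{-10}$, and
\[
L(\alpha)\leq\delta\Big(2+0.29\log24+\frac{220}{9\cdot512}\Big)<3\delta.
\]

For~\eqref{eq:one}, we have $\delta=\rho/(n+1)$. Let $\varepsilon=\sqrt{2\log\lambda/\lambda}$, which is less than $1/4$ for $\lambda\geq200$. Take $c=b=\delta/(1-2\varepsilon)$, so that $R_1=0$, and take $r=\lfloor\varepsilon\lambda\rfloor\geq46$. If $q_k/j>b$, then $j\leq(1-2\varepsilon)\lambda_k$, and so $(j+r)/\lambda_k\leq1-\varepsilon$. We may take $\gamma=(1-\varepsilon)^r$, for which
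\[
\gamma^{1-1/r}\leq e^{-\varepsilon(\varepsilon\lambda-2)}\leq2\lambda^{-2}.
\]
Then~\eqref{eq:R2} gives $R_2\leq5\delta\varepsilon/\lambda$, and
\[
L(\alpha)\leq\delta\Big(1+4\varepsilon+\frac{5\varepsilon}{\lambda}\Big)\leq\delta\Big(1+6\sqrt{\frac{\log\lambda}{\lambda}}\,\Big).\qedhere
\]
\end{proof}

\subsection{Can the new bounds be improved?}\label{app:tight}

Throughout this section, $\mathcal Y=\mathbb R$ and $s(x,y)=y$, so the $F_k$'s can be chosen freely. For $A\subseteq[K]$, write $n_A$, $p_A$ and $q_A$ for the sums of $n_k$, $p_k$ and $q_k$ over $A$. We begin with $\Delta$. The construction refines the separated-support example of \citet[Proposition A.2]{bb2024}.

\begin{proposition}\label{prop:Delta}
Fix any group sizes $n_k\geq1$ and test probabilities $q_k>0$.
\begin{enumerate}
\item[(i)] The supremum of $L(\alpha)$ over $\alpha\in(0,1)$ and $F_1,\dots,F_K$ equals $\Delta$.
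\item[(ii)] Let $A$ be nonempty, with $\omega_k\geq\omega_l$ for all $k\in A$ and $l\notin A$. At the level $1-\alpha=q_A$, there are distributions for which $L(\alpha)\geq\frac{n_A}{n_A+1}\Delta$.
\item[(iii)] Suppose that $\omega_k\equiv1/n$, and let $r=\lceil n(1-\alpha)\rceil$. Then coverage is at least $r^2/(n(r+1))$. This value is attained if $r=n_A$ for some $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given a nonempty set $A$, let $F_k=\Unif[0,\omega_k]$ for $k\in A$, and let $F_k=\Unif[2,3]$ otherwise. If $\tau=q_A$, then $\widehat q$ is the largest score from the groups in $A$. For that point, $O_i=0$ and $w_iU_i=S_i$. The equality case of Lemma~\ref{lem:pivot} gives
\[
L(\alpha)=\Delta_A:=\E\Big[\max_{i:k(i)\in A}w_iU_i\Big].
\]

For (i), take $A=[K]$. The threshold is the same for all $\alpha\in[0,\min_k\omega_k)$, so $L(\alpha)=\Delta-\alpha$ on this range. Let $\alpha\downarrow0$, and use Theorem~\ref{thm:fixed} for the reverse inequality.

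For (ii), let $\underline\omega=\min_{k\in A}\omega_k$ and $U^*=\max_{i:k(i)\in A}U_i$. The maximum of $w_iU_i$ over $A$ is at least $\underline\omega U^*$, and the maximum outside $A$ is at most $\underline\omega$. Therefore
\[
\Delta-\Delta_A\leq\underline\omega\,\E[1-U^*]=\frac{\underline\omega\,\E[U^*]}{n_A}\leq\frac{\Delta_A}{n_A}.
\]

For (iii), assume that the $F_k$'s are continuous. By Lemma~\ref{lem:pivot}, coverage equals $(r-\E[U_I])/n$, where $S_I$ is the $r$th smallest score. Condition on the index set $B$ of the $r$ smallest scores and on the scores outside $B$. Let $t$ be the smallest of the latter, with $t=\infty$ if $r=n$. The $U_i$, $i\in B$, are then independent and uniform on $[0,F_{k(i)}(t)]$. Hence $\E[U_I]\leq\E[\max_{i\in B}U_i]\leq r/(r+1)$. The construction above gives equality when $n_A=r$.
\end{proof}

For instance, with five equally likely groups, one point per group, and $\alpha=0.2$, the worst-case coverage is exactly $0.64$. The bound and example of \citet{bb2024} place it between $0.6$ and $0.7$.

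Next, the dependence on $M$ and $V$ in Corollary~\ref{cor:overlap} has the right order, and the constant $1/6$ in Theorem~\ref{thm:fixed} is optimal.

\begin{proposition}\label{prop:Gamma}
\begin{enumerate}
\item[(i)] Let $\alpha\in(0,1)$, $M\geq\max\{2,\frac{3}{4\tau},\frac1{4\alpha}\}$ and $0<w\leq\frac1{4M}$. Take $K=2$, $q_1=w$ and $n_1=1$. There are distributions satisfying the overlap condition with constant $M$ for which, as $n_2\to\infty$,
\[
V\to w^2,\qquad L(\alpha)\to\frac{Mw^2}{4(1-Mw)^2}.
\]
\item[(ii)] If $K=1$ and $F$ is continuous, then $\int_0^1L(\alpha)_+\dd\alpha=\frac{2n+1}{2n+2}\cdot\frac V6$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), take $F=\Unif[0,1]$, $F_1=\Unif[\tau-\frac3{4M},\tau+\frac1{4M}]$ and $F_2=(F-wF_1)/(1-w)$. Both $F_1$ and $F_2$ are distributions on $[0,1]$ with density at most $M$. As $n_2\to\infty$,
\[
H(t)\to t-wF_1(t)+w\one{S_1\leq t}\quad\text{almost surely, for }t\in[0,1].
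\]
Put $d=w/(4(1-Mw))$. The strictly increasing function $t-wF_1(t)$ equals $\tau-w$ at $t=\tau-d$ and equals $\tau$ at $t=\tau+3d$. Both points lie in the support of $F_1$. By bounded convergence, the coverage $\int_0^1\PP\{H(t)<\tau\}\dd t$ tends to
\[
\tau-d+\int_{\tau-d}^{\tau+3d}(1-F_1(t))\dd t
=\tau-d+\int_{-d}^{3d}\Big(\frac14-Mx\Big)\dd x=\tau-4Md^2.
\]

For (ii), $V=1/n$, and coverage is $r/(n+1)$ when $\tau\in(\frac{r-1}n,\frac rn]$. The integral is therefore
\[
\frac12\sum_{r=1}^n\Big(\frac rn-\frac r{n+1}\Big)^2=\frac{2n+1}{12n(n+1)}.\qedhere
\]
\end{proof}

Finally, the leading constant in~\eqref{eq:one} cannot be reduced.

\begin{proposition}\label{prop:random}
In the covariate shift model, suppose that all $p_k>0$. Let $A$ be any nonempty set of groups with $q_k/p_k=\rho$, and let $1-\alpha=q_A$. There are distributions for which
\[
L(\alpha)\geq\frac{\rho}{n+1}\big(1-(1-p_A)^{n+1}\big)-\sum_{k\in A}(1-p_k)^n.
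\]
In particular, $L(\alpha)\geq(1-O(n^{-6}))\,\rho/(n+1)$ if $\min_kp_k\geq8\log n/n$.
\end{proposition}
\begin{proof}
Let $F_k=\Unif[0,1]$ for $k\in A$, and $F_k=\Unif[2,3]$ otherwise. Condition on the counts. If every group in $A$ is observed, then $\widehat q$ is the maximum of $n_A$ uniform variables, and the conditional loss is $q_A/(n_A+1)$. Otherwise, the conditional loss is at least $-\alpha\geq q_A/(n_A+1)-1$. Take expectations, using~\eqref{eq:binom}, the identity $q_A/p_A=\rho$, and a union bound. The last claim follows because $(1-p_k)^n\leq n^{-8}$, $K\leq n$ and $\rho\geq1$.
\end{proof}

\end{document}
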